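# Worst-case Incoherence and Stability in Precision Matrix Estimation with Nonnegative Partial Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the incoherence constant of Gaussian graphical models that are multivariate totally positive of order two (MTP₂). This constant governs support recovery by ℓ₁-regularized likelihood, and it dictates how unequal the weights of a weighted ℓ₁-norm must be. We ask how large it can be when the variables have unit variances. If the signs of the partial correlations are unrestricted, it is unbounded on every graph other than a block graph. We prove that under MTP₂ it is bounded on every graph, whatever the condition number, and that its worst case over $p$ variables has logarithm of exact order $p^2$. For maximum degree $d$ the order is $pd$, up to a factor $\log p$. We further prove that the fitted correlation matrix is a globally Lipschitz function of the sample correlations and the weights, and that the best Lipschitz constant is also exponential in $p^2$. Finally, we show that perturbing the data by $2^{-cp^{1/5}}$ can move the maximum likelihood fit by an inverse polynomial amount.

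**Keywords:** Incoherence condition, M-matrix, MTP₂ distributions, Lipschitz continuity, Support recovery.

## 1 Introduction

We consider Gaussian models whose partial correlations are all nonnegative. These are the MTP₂ Gaussian distributions, and their precision matrices are symmetric M-matrices (Karlin and Rinott, 1983). The sign constraint has a strong regularizing effect. For example, two observations suffice for the maximum likelihood estimator to exist (Slawski and Hein, 2015; Lauritzen et al., 2019).

Let $\Theta=\Sigma^{-1}$ be the precision matrix, $\mathcal S$ its support, and $H=\Sigma\otimes\Sigma$ the Hessian of the log-determinant loss. Support recovery is usually analyzed through the *incoherence constant*

$$\iota(\Theta):=\big\|H_{\mathcal S^c\mathcal S}(H_{\mathcal S\mathcal S})^{-1}\big\|_\infty. \tag{1}$$

The guarantee of Ravikumar et al. (2011) for graphical lasso requires $\iota(\Theta)<1$. Ying et al. (2021, Theorem 4.6) removed this requirement for MTP₂ models by using a weighted ℓ₁-norm. In its place, they require the weights off the support to exceed those on the support by a factor $2\iota(\Theta)$.

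That factor depends on the unknown $\Theta$. Is there a single factor that works for all standardized MTP₂ models of a given size, and how large must it be? The usual estimate $\iota(\Theta)\le\sqrt{|\mathcal S|}\,\lambda_{\max}(\Theta)$ gives no answer, because it diverges as $\Sigma$ approaches singularity. We make three contributions.

- We show that a universal factor exists and is exponential in $p^2$, with matching upper and lower bounds. The MTP₂ constraint is essential for its existence. On chordal graphs the constant is at most $2pd$, while on general graphs of bounded degree it is already exponential in $p$.

- We prove that the estimator is globally Lipschitz in the entrywise norm, for arbitrary weights and disconnectivity constraints. This yields a guarantee against false edges that does not depend on the conditioning of $\Theta$. We also show that its exponential weight ratio cannot be avoided.

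- We show that the instability is not only infinitesimal. The MTP₂ maximum likelihood estimator satisfies no Hölder estimate with a fixed exponent and a constant polynomial in $p$.

Section 2 sets up the problem and reviews earlier work. Section 3 constructs highly incoherent models, Section 4 states the main results, and Section 5 concludes. Appendix A contains all proofs.

**Notation:** $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_\infty$ is the largest absolute row sum. Supports are subsets of $[p]^2$ and include the diagonal. The degree $d$ is the largest number of nonzero entries in a row of $\Theta$. We identify matrices with vectors indexed by pairs, so that $[\Sigma\otimes\Sigma']_{(i,j),(k,l)}=\Sigma_{ik}\Sigma'_{jl}$. For $T\succ0$, let $\|D\|_T:=\|T^{1/2}DT^{1/2}\|_F$. An edge $e=\{i,j\}$ has incidence vector $b_e=e_i-e_j$. A *ground edge* joins $i$ to an auxiliary vertex $0$ and has $b_e=e_i$.

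## 2 Problem Formulation and Related Work

We define the estimator and the extremal quantity of interest, and then discuss the closest results.

### 2.1 Problem Formulation

Let $\mathcal M^p$ be the set of positive definite $p\times p$ matrices with nonpositive off-diagonal entries. Let $\mathcal M^p_1$ consist of those whose inverse has unit diagonal. Some normalization is necessary, since (1) changes when the variables are rescaled. Our object is

$$\iota(p,d):=\sup\{\iota(\Theta)\mid\Theta\in\mathcal M^p_1\text{ has degree at most }d\}.$$

Let $S$ be a sample correlation matrix, $\lambda\ge0$ a symmetric weight matrix with zero diagonal, and $\mathcal E$ a symmetric set of off-diagonal pairs forced to be disconnected. With $G=S-\lambda$, the weighted ℓ₁ estimator of Ying et al. (2021) is

$$X(G):=\arg\min\{-\log\det X+\operatorname{tr}(XG)\mid X\in\mathcal M^p,\ X_{\mathcal E}=0\}. \tag{2}$$

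We write $\hat\Sigma(G):=X(G)^{-1}$. The maximum likelihood estimator is the case $\lambda=0$, $\mathcal E=\emptyset$.

An *input* is a symmetric $G$ with unit diagonal and off-diagonal entries below one. Every input is entrywise at most some positive definite equicorrelation matrix, so the objective is coercive and (2) has a unique solution. A feasible $X$ is that solution if and only if

$$[X^{-1}]_{ij}=G_{ij}\ \text{ on }\operatorname{supp}(X),\qquad [X^{-1}]_{ij}\ge G_{ij}\ \text{ outside }\mathcal E. \tag{3}$$

For covariance matrices $\Sigma,\Sigma'$ and a set $I$ of index pairs, define the *interpolation matrix*

$$K(\Sigma,\Sigma';I):=H_{\cdot I}(H_{II})^{-1},\qquad H=\Sigma\otimes\Sigma'.$$

It extends values $B$ given on $I$ with the least energy:

$$K(\Sigma,\Sigma';I)B=\arg\min\{\operatorname{tr}(\Sigma^{-1}D\,\Sigma'^{-1}D^\top)\mid D_I=B\}. \tag{4}$$

Thus $\iota(\Theta)$ measures how far this extension, with $I=\mathcal S$, violates the maximum principle.

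### 2.2 Related Work

Examples with $\iota(\Theta)>1$ were given by Meinshausen (2008), Ravikumar et al. (2011) and Heinävaara et al. (2016). Nonconvex penalties avoid the incoherence condition under other regularity assumptions (Loh and Wainwright, 2017). The error bounds for MTP₂ models in Soloff et al. (2020) and Ying et al. (2023) depend on the largest correlation and the largest eigenvalue of $\Theta$, respectively. Chen et al. (2024) proved Lipschitz continuity of graphical lasso at a fixed positive penalty. We are not aware of an earlier conditioning-free bound on (1) for general graphs, or of a superpolynomial lower bound under MTP₂.

Our upper bounds build on the uniform boundedness of weighted least squares over diagonal weights (Stewart, 1989; Ben-Tal and Teboulle, 1990). Forsgren (1996) extended this to diagonally dominant weights by a rank-one decomposition, and we apply the same idea to $\Theta\otimes\Theta$, which need not be diagonally dominant. We also use Vaidya's spanning tree comparison (Bern et al., 2006) and a determinantal averaging identity (Mutný et al., 2020).

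The main work lies in the lower bounds. Failure of the maximum principle on products of trees is known in potential theory (Arcozzi et al., 2023), and Kyng and Zhang (2017) used gadgets to encode linear equations in structured systems. The difficulty here is to fit order $p^2$ consecutive doublings into a model with only $p$ variables.

## 3 Proposed Construction

We first construct a linear system that amplifies one of its unknowns. We then realize it as a limit of (4).

### 3.1 Amplifiers

Take two trees with integer labels $\ell$ on their edges. Their vertex sets $V$ and $V'$ index rows and columns. A pair consisting of a row edge $e$ and a column edge $f$ is *rigid* if $\ell(e)+\ell(f)>0$. A matrix $D\in\mathbb R^{V\times V'}$ is *admissible* if $b_e^\top Db_f=0$ for every rigid pair.

**Definition 3.1.** An *amplifier of gain $g$* consists of two labelled trees, a set of *pins* $\mathcal P\subseteq V\times V'$, distinct rows $i_0,i_1,i_2$, and a column $j_0$ with $(i_0,j_0)\in\mathcal P$, such that

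$$\{(D_{i_1j_0},D_{i_2j_0})\mid D\text{ admissible},\ D_{\mathcal P}=0\}=\{(t,gt)\mid t\in\mathbb R\}.$$

We write $x=(i_1,j_0)$ and $y=(i_2,j_0)$.

The *basic amplifier* has the path $0,1,2,3,4$ as its row tree and the path $0,1,2,3$ as its column tree. The row edge $\{2,3\}$ and the column edge $\{1,2\}$ have label 0, and all other edges have label 1. The admissible matrices are therefore

$$D_{ij}=\alpha_i+\beta_j+\gamma\,\mathbb 1\{i\le2,\ j\ge2\}.$$

The pins are the eight zeros of the admissible matrix

$$\begin{bmatrix}0&-1&-1&-2\\1&0&0&-1\\2&1&1&0\\0&-1&0&-1\\1&0&1&0\end{bmatrix}.$$

They force $\alpha_1-\alpha_0=\beta_0-\beta_1=\alpha_4-\alpha_3=\beta_2-\beta_3=\alpha_2-\alpha_1$. With $(i_0,i_1,i_2)=(0,1,2)$ and $j_0=0$, the gain is 2.

### 3.2 Squaring the Gain

The following step connects two copies of an amplifier in series. Let $N$ exceed all absolute values of its labels.

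1. Take two copies of the row tree, marked by superscripts $(1)$ and $(2)$, and join them by an edge of label $-N$.
2. In a *shared* step, let both copies use the same column tree. In a *separate* step, give each its own column tree and identify the two vertices $j_0$. Each copy keeps its pins.
3. Attach four new columns $z_0,z_1,z_2,z_3$ to $j_0$ by edges of label $N+1$.
4. Add the pins $(i_0^{(1)},z_0)$, $(i_1^{(1)},z_1)$, $(i_2^{(1)},z_2)$, $(i_1^{(2)},z_2)$ and $(i_2^{(2)},z_3)$.
5. Transpose. The designated rows become $z_0,z_1,z_3$, and the designated column becomes $i_0^{(1)}$.

**Lemma 3.2.** *Either step turns gain $g$ into gain $g^2$. Starting from the basic amplifier, $2h$ shared steps followed by $l$ separate steps give an amplifier with $\log_2g=2^{2h+l}$ and $|V|+|V'|\le21\cdot2^{h+l}$. Each of its rows and columns contains at most $4\cdot2^h$ elements of $\mathcal P\cup\{x\}$.*

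The proof is in Appendix A.7. Two shared steps roughly double the number of vertices and quadruple $\log g$, which is the source of the exponent $p^2$.

### 3.3 Constructing the Precision Matrix

We give each edge the weight $M^{\ell(e)}$ with $M$ large, so that (4) nearly enforces the rigid equations. The pins and $x$ become weak edges between $V$ and $V'$. This gives the next lemma, proved in Appendix A.8.

**Lemma 3.3.** *Suppose an amplifier of gain $g\ge2$ has $|V|+|V'|\le p$ and at most $d-3$ elements of $\mathcal P\cup\{x\}$ in each row and column. For every $\eta>0$ there is $\Theta\in\mathcal M^p_1$ of degree at most $d$, with $x\in\mathcal S$ and $y\notin\mathcal S$, such that $K=K(\Sigma,\Sigma;\mathcal S)$ satisfies*

$$[KE^x_{\mathcal S}]_y>g-\eta,\qquad[KE_{\mathcal S}]_y>1-\eta. \tag{5}$$

*Here $E$ is the adjacency matrix of the graph of $\Theta$, and $E^x$ is that of the single edge $x$.*

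## 4 Theoretical Results

We first bound the incoherence constant, and then turn to stability and support recovery. Define

$$\Lambda(p,m):=\min\{p^2\,2^{p^2},\ p^{9m+4}\}.$$

### 4.1 Worst-case Incoherence

**Lemma 4.1.** *If $\Sigma^{-1},\Sigma'^{-1}\in\mathcal M^p_1$, then $\|K(\Sigma,\Sigma';I)\|_\infty\le\Lambda(p,|I|)$ for every nonempty $I\subseteq[p]^2$.*

**Theorem 4.2.** *For $p\ge21$ and $7\le d\le p$,*

$$2^{pd/1764}\le\iota(p,d)\le\Lambda(p,pd).$$

*In particular, $\log\iota(p,p)\asymp p^2$, and $pd\lesssim\log\iota(p,d)\lesssim pd\log p$.*

These results, proved in Appendices A.1 and A.2, answer the question of Section 1. The next proposition, proved in Appendix A.3, shows that exponential growth requires chordless cycles and that finiteness depends on the sign constraint. A *block graph* is a graph whose biconnected components are cliques. Equivalently, it has no induced diamond and no induced cycle of length at least four.

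**Proposition 4.3.** *(a) If $\Theta\in\mathcal M^p_1$ has a chordal graph, then $\iota(\Theta)\le2pd$.*

*(b) Fix a graph and allow partial correlations of either sign. The supremum of $\iota(\Theta)$ over unit-variance models with this graph is finite if and only if it is a block graph.*

### 4.2 Stability of the Estimator

**Theorem 4.4.** *Fix any $\mathcal E$ and any two inputs $G,G'$. With $J=\operatorname{supp}(X(G))\cup\operatorname{supp}(X(G'))$,*

$$\|\hat\Sigma(G)-\hat\Sigma(G')\|_{\max}\le\Lambda(p,|J|)\,\|[G-G']_J\|_{\max}.$$

*Conversely, for $p\ge21$, $\lambda=0$ and $\mathcal E=\emptyset$, the Lipschitz constant of $\hat\Sigma$ on positive definite correlation matrices is at least $2^{p^2/1764}$.*

Theorem 4.4, proved in Appendix A.4, does not require the model to be correctly specified. It applies to inputs arbitrarily close to singular, where $X(G)$ itself may diverge.

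Its lower bound uses infinitesimal perturbations, so one might still hope for a moderate Hölder estimate. The next theorem, proved in Appendix A.5, excludes this.

**Theorem 4.5.** *There is $c>0$ such that, for all sufficiently large $p$, some positive definite $p\times p$ correlation matrices $S,S'$ have maximum likelihood fits satisfying*

$$\|S-S'\|_{\max}\le2^{-cp^{1/5}},\qquad\|\hat\Sigma(S)-\hat\Sigma(S')\|_{\max}\ge\frac1{8p^4}.$$

*Hence no bound of the form $Cp^a\|S-S'\|_{\max}^\alpha$ holds with fixed $C,a,\alpha>0$.*

### 4.3 Support Recovery

**Corollary 4.6.** *(a) Let $\Theta\in\mathcal M^p_1$ and $\mathcal E\subseteq\mathcal S^c$, and let $S-\lambda$ be an input. The estimator has no false edge, that is, $\operatorname{supp}(X(S-\lambda))\subseteq\mathcal S$, whenever*

$$\min_{(i,j)\in\mathcal S^c\setminus\mathcal E}\lambda_{ij}\ge\big(\Lambda(p,|\mathcal S|)+1\big)\big(\|\lambda_{\mathcal S}\|_{\max}+\|S-\Sigma\|_{\max}\big).$$

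*(b) Let $p\ge21$, $7\le d\le p$ and $\mathcal E=\emptyset$. There are $\Theta\in\mathcal M^p_1$ of degree at most $d$ and weights $C$, with $C_{ij}\in\{1,2\}$ on edges and $C_{ij}\ge2^{pd/1764}$ on non-edges, having the following property. If $\lambda=tC$ and $\|S-\Sigma\|_{\max}=o(t)$ as $t\downarrow0$, then the estimator has a false edge for all small $t$.*

The proof is in Appendix A.6. Part (b) says that recovery can fail even with exact population data and weights that separate edges from non-edges by an exponential factor.

The usual estimate quoted in Section 1 shows that such examples are necessarily ill-conditioned. They concern systematic perturbations, such as penalty weights or rounding, and are not lower bounds on Gaussian sampling error.

## 5 Conclusions

Nonnegative partial correlations make the incoherence constant and the Lipschitz constant of the estimator finite, uniformly over all condition numbers. We have shown that both are exponential in $p^2$ in the worst case. Two quantitative questions remain open: whether the factor $\log p$ for sparse graphs is needed, and what the best exponent in Theorem 4.5 is.

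## A Proofs

We prove the results of Section 4 first and the lemmas of Section 3 last.

### A.1 Proof of Lemma 4.1

*Proof.* Since $0\le\Sigma_{ij}\le1$, the vector $h=\Sigma\mathbf 1$ has entries in $[1,p]$. The matrix $A=\operatorname{diag}(h)\Sigma^{-1}\operatorname{diag}(h)$ has nonpositive off-diagonal entries and satisfies $A\mathbf 1=h>0$. Therefore

$$A=\sum_ew_eb_eb_e^\top,\qquad w_e>0,$$

where $e$ ranges over the edges of a connected graph on $\{0,\dots,p\}$. Define $A'$ likewise. Put $\tilde K=K(A^{-1},A'^{-1};I)$ and $m=|I|$. Undoing the diagonal scaling gives $\|K(\Sigma,\Sigma';I)\|_\infty\le p^2\|\tilde K\|_\infty$.

*First bound.* Let $N$ be the integer matrix with rows $(b_e\otimes b'_f)^\top$, and let $F=I^c$. By (4), $D=\tilde KB$ minimizes $\sum_{e,f}w_ew'_f(b_e^\top Db'_f)^2$ over $D_F$.

A least squares problem with full column rank and positive diagonal weights has its solution in the convex hull of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle, 1990). Hence $D_F$ is a convex combination of vectors $-(N_{RF})^{-1}N_{RI}B$, where $R$ is a set of $|F|$ rows.

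By Cramer's rule, each entry of $(N_{RF})^{-1}N_{RI}$ is, up to sign, a ratio of minors of $N$ of order $|F|$. The denominator is a nonzero integer. The numerator is at most $2^{|F|}$ by Hadamard's inequality, since the rows of $N$ have norm at most 2. Thus $\|\tilde K\|_\infty\le m2^{p^2-m}\le2^{p^2}$.

*Second bound.* Choose a maximum-weight spanning tree of the graph of $A$. Let $U$ be the $p\times p$ matrix whose rows are the incidence vectors of its edges. Then $U^{-1}$ has entries in $\{0,\pm1\}$. With $\Gamma=UA^{-1}U^\top$ and $r_e=1/w_e$, we claim

$$|\Gamma_{ef}|\le r_f,\qquad\Gamma\succeq p^{-3}\operatorname{diag}(r). \tag{6}$$

The potential $A^{-1}b_f$, extended by zero at vertex 0, is harmonic away from the endpoints of $f$. It therefore takes its extreme values there, and $|\Gamma_{ef}|\le\Gamma_{ff}\le r_f$.

For the second inequality, the endpoints of any edge $e$ are joined by at most $p$ tree edges, each of weight at least $w_e$. Cauchy–Schwarz gives $w_eb_eb_e^\top\preceq p\,U^\top\operatorname{diag}(r)^{-1}U$. Summing over at most $p^2$ edges and inverting proves (6).

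Let $P=U^{-1}\otimes U'^{-1}$, $\bar R=\operatorname{diag}(r\otimes r')$ and $\tilde H=A^{-1}\otimes A'^{-1}$. Then $\tilde H=P(\Gamma\otimes\Gamma')P^\top$. By (6),

$$\tilde H=Q\bar RP^\top\ \text{ with }\|Q\|_{\max}\le p^2,\qquad\tilde H\succeq p^{-6}P\bar RP^\top.$$

Every entry of $\tilde K$ equals $\det\tilde H_{I'I}/\det\tilde H_{II}$, where $I'$ is $I$ with one index replaced. The minors of $Q$ of order $m$ are at most $(p^2\sqrt m)^m\le p^{3m}$ in absolute value, and the minors of $P$ are integers. The Cauchy–Binet formula gives

$$|\det\tilde H_{I'I}|\le p^{3m}\sum_{|J|=m}\det\bar R_{JJ}\,(\det P_{IJ})^2=p^{3m}\det[P\bar RP^\top]_{II}\le p^{9m}\det\tilde H_{II}.$$

Hence $\|\tilde K\|_\infty\le mp^{9m}\le p^{9m+2}$. ∎

### A.2 Proof of Theorem 4.2

*Proof.* The upper bound is Lemma 4.1 with $|\mathcal S|\le pd$.

For the lower bound, take the largest $h\ge0$ with $2^h\le\min(d/7,p/21)$, and then the largest $l\ge0$ with $21\cdot2^{h+l}\le p$. We have $4\cdot2^h\le d-3$, $2^h>d/42$ and $2^{h+l}>p/42$. Lemma 3.2 gives an amplifier with $\log_2g>pd/1764$. Lemma 3.3 gives $\iota(p,d)>g-\eta$ for every $\eta>0$. ∎

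### A.3 Proof of Proposition 4.3

*Proof.* (a) Regard the Gaussian variables $Y_1,\dots,Y_p$ as unit vectors with Gram matrix $\Sigma$. Row $(i,j)$ of $K(\Sigma,\Sigma;\mathcal S)$ lists the coefficients of the orthogonal projection of $Y_i\otimes Y_j$ onto $\operatorname{span}\{Y_k\otimes Y_l\mid(k,l)\in\mathcal S\}$.

Order the vertices so that the earlier neighbors $N_v$ of each $v$ form a clique, and let $C_v=N_v\cup\{v\}$. Let $\Pi_C$ project onto the span of $Y_C$. By the Markov property, $Y_v-\Pi_{N_v}Y_v$ is orthogonal to all earlier variables (Lauritzen, 1996). The required projection is therefore the orthogonal sum

$$\sum_v\big(\Pi_{C_v}\otimes\Pi_{C_v}-\Pi_{N_v}\otimes\Pi_{N_v}\big). \tag{7}$$

The coefficient vector $\beta$ of $\Pi_CY_i$ is nonnegative, because $-(\Theta_{C^cC^c})^{-1}\Theta_{C^cC}\ge0$. Since $\Sigma\ge0$ entrywise, $\|\beta\|_2^2\le\beta^\top\Sigma_{CC}\beta\le1$. Thus $\|\beta\|_1\le\sqrt d$ when $|C|\le d$, and each of the $2p$ terms in (7) contributes at most $d$.

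(b) For a block graph, order the vertices block by block. Then (7) telescopes to at most $2p$ terms in which $C$ is a block or a single vertex. For such $C$, the Markov property gives $\Pi_CY_i=\Sigma_{ic}Y_c$ for a single $c\in C$. Hence $\iota(\Theta)\le2p$.

Conversely, suppose the supremum is at most $\kappa$, where $\kappa\ge1$. By continuity, $\|K(\Sigma,\Sigma;\mathcal S)\|_\infty\le\kappa$ also when $\operatorname{supp}(\Sigma^{-1})\subseteq\mathcal S$. This matrix is the derivative of the maximum-determinant completion with respect to the entries on $\mathcal S$. Integrating along segments and passing to limits, we obtain the following for any two positive semidefinite correlation matrices $G,G'$. Their entries on $\mathcal S$ have positive semidefinite completions within entrywise distance $\kappa\|[G-G']_{\mathcal S}\|_{\max}$.

We contradict this with unit vectors in a plane, taking all remaining vertices orthogonal to that plane and to each other.

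For an induced diamond with non-edge $\{1,4\}$, use the two lists of angles $(\pi/2,0,\epsilon,\pm\pi/2)$. The edge data differ by $2\sin\epsilon$. In every completion, vectors 1 and 4 are prescribed combinations of vectors 2 and 3, so entry $(1,4)$ equals $\pm1$.

For an induced cycle $1,\dots,k$ with $k\ge4$, use the angles

$$(0,\epsilon,\tfrac\pi2+\epsilon,\dots,\tfrac\pi2+\epsilon)\quad\text{and}\quad(0,0,\tfrac\pi2,\dots,\tfrac\pi2,\tfrac\pi2+\epsilon).$$

The edge data differ by $1-\cos\epsilon$. The edges with correlation one force entry $(1,3)$ to equal $-\sin\epsilon$ and $0$, respectively. In both cases $\epsilon\to0$ gives a contradiction. ∎

### A.4 Proof of Theorem 4.4

*Proof.* Let $\Delta=X(G)-X(G')$, $D=\hat\Sigma(G')-\hat\Sigma(G)$ and $B=G'-G$. Then

$$D=\hat\Sigma(G)\,\Delta\,\hat\Sigma(G')=H\Delta,\qquad H=\hat\Sigma(G)\otimes\hat\Sigma(G'). \tag{8}$$

If $i\ne j$ and $\Delta_{ij}>0$, then $X(G')_{ij}<0$, so (3) gives $D_{ij}\le B_{ij}$. The case $\Delta_{ij}<0$ is symmetric, and $D_{ii}=B_{ii}$. Therefore

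$$\Delta_{ij}(B_{ij}-D_{ij})\ge0\qquad\text{for all }(i,j). \tag{9}$$

Let $F=\operatorname{supp}(\Delta)\subseteq J$, which we may assume nonempty. By (8) and (9), there is a diagonal matrix $Z\ge0$ with $(H_{FF}+Z)\Delta_F=B_F$. Now differentiate the expansion

$$\det(H_{FF}+Z)=\sum_{I\subseteq F}\det H_{II}\prod_{c\in F\setminus I}Z_{cc}$$

with respect to $H_{FF}$. This shows that $(H_{FF}+Z)^{-1}$ is a convex combination of the matrices $(H_{II})^{-1}$ padded with zeros, where $I=\emptyset$ contributes the zero matrix. Thus $D$ is a convex combination of zero and the vectors $H_{\cdot I}(H_{II})^{-1}B_I$. Lemma 4.1 gives the upper bound.

For the lower bound, take the model of Appendix A.2 with $d=p$. Let $S$ be $\Sigma$ with its entries on $\mathcal S^c$ slightly decreased, so that $S\succ0$. By (3), $X(S)=\Theta$, with strict inequalities on $\mathcal S^c$. By the continuity just proved, $X(S+tE^x)$ has support $\mathcal S$ for small $t$. Then (8) gives

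$$\hat\Sigma(S+tE^x)-\Sigma=t\,K\big(\Sigma,\hat\Sigma(S+tE^x);\mathcal S\big)E^x_{\mathcal S}.$$

Letting $t\to0$ and using (5), the Lipschitz constant is at least $g-\eta$ for every $\eta>0$. ∎

### A.5 Proof of Theorem 4.5

*Proof.* We work with covariance matrices and standardize at the end. Conditions (3) and (9) hold without change for positive definite $G$ with arbitrary diagonal.

*Step 1: the model.* Let $L$ be large, and put $q=10^6L^2$, $k=q^2$ and $v_s=2^{s-L}$. Build a tree of resistors with hubs $h_0,\dots,h_L$ as follows.

- At $h_s$ attach $k$ positive and $k$ negative *arms*. An arm is a path hub–midpoint–tip whose two edges have resistance $v_s$.
- For $s<L$, join $h_s$ to $h_{s+1}$ through a *connector* vertex by two edges of resistance $v_s/q$.
- Add a ground edge of resistance 1 at $h_L$.

The edges in the first two items have *level* $s$. There are $p=4k(L+1)+2L+1\asymp L^5$ vertices. Other dimensions are covered by adding independent variables.

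For a tree edge of resistance $r_e$, including the ground edge, let $u_e=b_e/\sqrt{r_e}$. Put $T=\sum_eu_eu_e^\top$, so that $\|D\|_T^2=\sum_{e,f}(u_e^\top Du_f)^2$. Let $R_{ij}$ be the resistance between $i$ and $j$ in the tree.

Let $\mathcal A_s$ and $\mathcal B_s$ be the tips of the positive and negative arms at $h_s$, and let $\mathcal C_s$ be the midpoints of the positive arms. For $s<L$, add three complete bipartite *links* of level $s$:

$$(\mathcal A_s,\mathcal B_s),\qquad(\mathcal A_s,\mathcal C_{s+1}),\qquad(\mathcal B_s,\mathcal A_{s+1}).$$

Also add *driving edges* of level 0 from $h_0$ to $\mathcal A_0$. Define $\Theta$ by adding $b_eb_e^\top/(4p^2v_s)$ to $T$ for each new edge $e$ of level $s$.

Every edge $\{i,j\}$ of level $s$ satisfies

$$R_{ij}\le8v_s,\qquad T_{ii},T_{jj}\le5k/v_s. \tag{10}$$

There are at most $p^2/2$ new edges, so $T\preceq\Theta\preceq2T$ and $\|\cdot\|_T\le\|\cdot\|_\Theta\le2\|\cdot\|_T$. Since $k\le p/4$, we also have

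$$|\Theta_{ij}|\ge\sqrt{\Theta_{ii}\Theta_{jj}}\,/(10p^3)\qquad\text{on }\mathcal S. \tag{11}$$

*Step 2: a low-energy extension.* Let $B$ equal $v_0$ on the driving edges and zero elsewhere. For a midpoint or connector $w$, let $E^w_{ij}=1$ if $w$ is an interior vertex of the tree path from $i$ to $j$, and $E^w_{ij}=0$ otherwise. Define $D^*=\sum_wc_wE^w$. Here $c_w=v_s$ for positive midpoints of level $s$, and $c_w=-v_s$ for negative midpoints and the connector of level $s$.

On the three links, $D^*$ equals $v_s-v_s$, $v_s-v_s$ and $-2v_s+v_{s+1}$, all of which are zero. It also vanishes on the diagonal and on tree edges. Hence $D^*_{\mathcal S}=B_{\mathcal S}$.

We have $E^w=\mathbf 1_U\mathbf 1_W^\top+\mathbf 1_W\mathbf 1_U^\top$, where $U,W$ are the two components left by deleting $w$. If the edges at $w$ have resistance $r$, then $\|E^w\|_T^2=2r^{-1}(r^{-1}+1)\le4/r^2$. Different $w$ have nonzero values $u_e^\top E^wu_f$ on disjoint sets of pairs $(e,f)$. Therefore

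$$\|D^*\|_T^2\le12k(L+1)\le3p. \tag{12}$$

*Step 3: the perturbed solution keeps its support.* Put $t=p^{-4}$ and $\beta=t\|D^*\|_\Theta\le4p^{-7/2}$. By (10), $\|B\|_T\le10k^2\le p^2$, so $\Sigma+tB\succ0$. Let $X$ solve (2) with $G=\Sigma+tB$ and $\mathcal E=\mathcal S^c$. Put $\Delta=\Theta-X$ and $D=X^{-1}-\Sigma$.

Let $\mu_i$ be the eigenvalues of $\Sigma^{1/2}X\Sigma^{1/2}$, and let $\nu=\|\Delta\|_\Sigma$, so that $\nu^2=\sum_i(1-\mu_i)^2$. Since $\Delta$ is supported on $\mathcal S$, (9) gives

$$\frac{\nu^2}{1+\nu}\le\sum_i\frac{(1-\mu_i)^2}{\mu_i}=\langle\Delta,D\rangle\le t\langle\Delta,D^*\rangle\le\nu\beta.$$

Thus $\nu\le\beta/(1-\beta)$ and $\|D\|_\Theta\le\nu/(1-\nu)\le2\beta$. Because $|\Delta_{ij}|\le\nu\sqrt{\Theta_{ii}\Theta_{jj}}$, (11) shows that $\operatorname{supp}(X)=\mathcal S$. By (3) and (12),

$$D_{\mathcal S}=tB_{\mathcal S},\qquad\|D\|_T\le2\beta\le20\,tq\sqrt L. \tag{13}$$

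*Step 4: the perturbation doubles at each level.* For a set $U$ among $\mathcal A_s,\mathcal B_s,\mathcal C_s$ with hub $h$, define

$$x_U=\frac1k\sum_{i\in U}e_i-e_h,\qquad a(U)=x_U^\top De_h=\frac1k\sum_{i\in U}D_{ih}.$$

By (13), $a(\mathcal C_s)=0$ and $a(\mathcal A_0)=tv_0$. Averaging $D_{ij}=0$ over a link $(U,W)$ of level $s$ with hubs $h,h'$ gives

$$D_{hh'}+a(U)+a(W)=-(x_U-x_W)^\top D(e_{h'}-e_h)-x_U^\top Dx_W. \tag{14}$$

The vectors $x_U$, $x_W$ and $e_{h'}-e_h$ are combinations of the $u_e$ of levels $s$ and $s+1$. Their squared coefficient norms are at most $4v_s/k$, $4v_s/k$ and $2v_s/q$, respectively. Let $n_s^2$ be the sum of $(u_e^\top Du_f)^2$ over tree edges $e,f$ of these two levels. By Cauchy–Schwarz, the right side of (14) is at most $10n_sv_sq^{-3/2}$ in absolute value.

Subtract (14) for the first two links from (14) for the third. The left side becomes $a(\mathcal A_{s+1})-2a(\mathcal A_s)$, so

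$$\left|\frac{a(\mathcal A_{s+1})}{v_{s+1}}-\frac{a(\mathcal A_s)}{v_s}\right|\le15n_sq^{-3/2}.$$

Since $\sum_sn_s^2\le2\|D\|_T^2$, (13) bounds the sum of these errors by $425\,tL/\sqrt q<t/2$. Hence $a(\mathcal A_L)\ge t/2$, and $\|D\|_{\max}\ge t/2$.

*Step 5: removing the disconnectivity set.* As $D$ has zero diagonal,

$$|D_{ij}|=\tfrac12\,|(e_i-e_j)^\top D(e_i-e_j)|\le\tfrac12\|D\|_TR_{ij}\le\beta R_{ij}.$$

Let $R^\circ$ be $R$ with its entries on $\mathcal S$ set to zero. Define $S=\Sigma-\beta R^\circ$ and $S'=S+tB$. Then $\Theta$ and $X$ satisfy (3) with $\mathcal E=\emptyset$ for $S$ and $S'$, respectively.

It remains to check positive definiteness. Let $z$ be the diagonal of $T^{-1}$. Then $R=z\mathbf 1^\top+\mathbf 1z^\top-2T^{-1}$, with $z^\top Tz=\sum_er_e\le p$ and $\mathbf 1^\top T\mathbf 1=1$. Hence $\|R\|_T\le4\sqrt p$, and (10) gives $\|R^\circ\|_T\le4\sqrt p+40kp^2=O(p^3)$. Both $\|S-\Sigma\|_\Theta$ and $\|S'-\Sigma\|_\Theta$ are therefore $O(p^{-1/2})$, so $S,S'\succ0$.

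Their common diagonal entries are resistances to ground and lie in $[1,4]$. Maximum likelihood is equivariant under rescaling. After standardizing, the inputs differ by at most $t2^{-L}$ and the fits differ by at least $t/8$. ∎

### A.6 Proof of Corollary 4.6

*Proof.* (a) Let $G=S-\lambda$ and $\delta=\|S-\Sigma\|_{\max}$. Let $\hat X$ solve (2) with disconnectivity set $\mathcal S^c$. For the input $\Sigma$, that problem has solution $\Theta$. Theorem 4.4 gives

$$\|\hat X^{-1}-\Sigma\|_{\max}\le\Lambda(p,|\mathcal S|)(\|\lambda_{\mathcal S}\|_{\max}+\delta).$$

Since $G_{ij}\le\Sigma_{ij}+\delta-\lambda_{ij}$, the hypothesis gives $[\hat X^{-1}]_{ij}\ge G_{ij}$ on $\mathcal S^c\setminus\mathcal E$. Thus $\hat X$ satisfies (3) for the original problem.

(b) Take the model of Appendix A.2 with $\eta=1/4$. Let $C=E+E^x$ on $\mathcal S$ and $C=g$ on $\mathcal S^c$, and put $G=S-tC$. By Theorem 4.4, $X(G)\to\Theta$, so its support eventually contains $\mathcal S$. If the support equals $\mathcal S$, then (5) and (8) give

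$$[\hat\Sigma(G)-\Sigma]_y\le-(g+\tfrac12)t+o(t).$$

But (3) requires this entry to be at least $-gt+o(t)$, a contradiction for small $t$. ∎

### A.7 Proof of Lemma 3.2

*Proof.* Consider the system before transposition. Each new column edge is rigid with every row edge. Admissibility therefore gives $D_{iz_a}=D_{ij_0}+\zeta_a$ for all rows $i$, with constants $\zeta_0,\dots,\zeta_3$.

Let $t_1,t_2$ be the entries in column $j_0$ and rows $i_1^{(1)},i_1^{(2)}$. Each copy has gain $g$, so the five new pins say

$$\zeta_0=0,\qquad\zeta_1=-t_1,\qquad\zeta_2=-gt_1=-t_2,\qquad\zeta_3=-gt_2.$$

Row $i_0^{(1)}$ thus has entries $(0,-t_1,-g^2t_1)$ in columns $z_0,z_1,z_3$.

Conversely, any $t_1$ is attained. Choose solutions for the two copies with $t_2=gt_1$. In a separate step, fill the columns that a copy does not use by repeating its column $j_0$. Fill the new columns by the displayed formulas. The joining row edge is not rigid with any old column edge, so the result is admissible. The gain is therefore $g^2$.

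Two shared steps map $(|V|,|V'|)$ to $(2|V|+4,\,2|V'|+8)$. After $2h$ of them there are $21\cdot2^h-12$ vertices. A separate step doubles $|V|+|V'|+3$. This proves the size bound.

By induction, column $j_0$ always has two pins, row $i_0$ has one, and rows $i_1,i_2$ have at most two each. Before transposition, a step changes the pin counts as follows:

- A row either keeps its count or ends with at most three pins.
- A new column has at most two pins.
- A shared step doubles the count in every old column. A separate step changes only column $j_0$, which gets four pins.

The counts are thus at most $3\cdot2^h$ after the shared steps, and at most $\max(4,3\cdot2^h)$ afterwards. Adding $x$ leaves at most three elements in its row and in its column. ∎

### A.8 Proof of Lemma 3.3

*Proof.* We first replace the trees by paths. Let $\mathcal U_a$ be the span of the incidence vectors of row edges with label at least $a$, and define $\mathcal U'_a$ likewise for columns. The admissible matrices form the orthogonal complement of $\sum_{a+a'>0}\mathcal U_a\otimes\mathcal U'_{a'}$.

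The space $\mathcal U_a$ depends only on the components of the forest of edges with label at least $a$. These partitions are nested, so we can order the vertices to make every component an interval. Join consecutive vertices, and label each new edge by the largest $a$ for which its endpoints share a component. The resulting path has the same spaces $\mathcal U_a$. Treat the columns in the same way.

Let $N$ exceed all absolute values of the labels, and add a ground edge of label $-N$ to each path. For $M\ge1$, define

$$A_M=\sum_eM^{\ell(e)}b_eb_e^\top,\qquad A'_M=\sum_fM^{\ell(f)}b_fb_f^\top.$$

Put $I=\mathcal P\cup\{x\}$ and $K_M=K(A_M^{-1},A_M'^{-1};I)$. We claim that every admissible $D^*$ satisfies

$$[K_MD^*_I]_y\to D^*_y\qquad\text{as }M\to\infty. \tag{15}$$

By (4), $D_M=K_MD^*_I$ minimizes $\sum_{e,f}M^{\ell(e)+\ell(f)}(b_e^\top Db_f)^2$ subject to $D_I=D^*_I$. The value at $D^*$ is bounded in $M$. Hence $b_e^\top D_Mb_f=O(M^{-1/2})$ for every rigid pair.

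An admissible matrix vanishing on $I$ also vanishes at $y$. The functional $D\mapsto D_y$ is therefore a fixed linear combination of the entries on $I$ and the rigid differences $b_e^\top Db_f$. Applying it to $D_M-D^*$ proves (15).

Apply (15) to the admissible matrix with $D^*_{\mathcal P}=0$ and $D^*_x=1$, and to the all-ones matrix. The limits are $g$ and $1$. In particular $y\notin I$, since $g\ge2$.

The diagonal entries of $A_M^{-1}$ and $A_M'^{-1}$ are $M^N(1+o(1))$. Standardizing therefore multiplies the entries of $K_M$ by $1+o(1)$. These entries are bounded by Lemma 4.1, applied after padding with independent variables. Both limits thus survive standardization. Fix $M$ large enough that both values are within $\eta/2$ of their limits.

Finally, let $\mathbf 1_I$ be the indicator matrix of $I$, and let $\Theta_\tau$ be the standardization of

$$\begin{bmatr}A_M&-\tau\mathbf 1_I\\-\tau\mathbf 1_I^\top&A'_M\end{bmatr},$$

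padded with independent variables to dimension $p$. For small $\tau>0$, it lies in $\mathcal M^p_1$, has degree at most $d$, and has a support $\mathcal S$ that does not depend on $\tau$.

The matrix $K(\Theta_\tau^{-1},\Theta_\tau^{-1};\mathcal S)$ is continuous at $\tau=0$. There the Hessian decouples $V\times V'$ from all other pairs, so row $y$ is the standardized row $y$ of $K_M$, extended by zeros. Hence (5) holds for small $\tau>0$. ∎

## References

N. Arcozzi, P. Mozolyako, K.-M. Perfekt, and G. Sarfatti. Bi-parameter potential theory and Carleson measures for the Dirichlet space on the bidisc. *Discrete Analysis*, 2023.

A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139:165–170, 1990.

M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen, and S. Toledo. Support-graph preconditioners. *SIAM Journal on Matrix Analysis and Applications*, 27(4):930–951, 2006.

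R. Chen, H. Xu, and H. Zähle. Distributional stability of sparse inverse covariance matrix estimators. *arXiv:2407.05110*, 2024.

A. Forsgren. On linear least-squares problems with diagonally dominant weight matrices. *SIAM Journal on Matrix Analysis and Applications*, 17(4):763–788, 1996.

O. Heinävaara, J. Leppä-aho, J. Corander, and A. Honkela. On the inconsistency of ℓ₁-penalised sparse precision matrix estimation. *arXiv:1603.02532*, 2016.

S. Karlin and Y. Rinott. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications*, 52:419–438, 1983.

R. Kyng and P. Zhang. Hardness results for structured linear systems. *arXiv:1705.02944*, 2017.

S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

S. Lauritzen, C. Uhler, and P. Zwiernik. Maximum likelihood estimation in Gaussian models under total positivity. *The Annals of Statistics*, 47(4):1835–1863, 2019.

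P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *The Annals of Statistics*, 45(6):2455–2482, 2017.

N. Meinshausen. A note on the Lasso for Gaussian graphical model selection. *Statistics & Probability Letters*, 78(7):880–884, 2008.

M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In *International Conference on Artificial Intelligence and Statistics*, 2020.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing ℓ₁-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

M. Slawski and M. Hein. Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra and its Applications*, 473:145–179, 2015.

J. A. Soloff, A. Guntuboyina, and M. I. Jordan. Covariance estimation with nonnegative partial correlations. *arXiv:2007.15252*, 2020.

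G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

J. Ying, J. V. de M. Cardoso, J.-F. Cai, and D. P. Palomar. Fast projected Newton-like method for precision matrix estimation with nonnegative partial correlations. *arXiv:2112.01939v1*, 2021.

J. Ying, J. V. de M. Cardoso, and D. P. Palomar. Adaptive estimation of graphical models under total positivity. In *International Conference on Machine Learning*, 2023.
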